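# A short convergence proof for dual-based methods in infinite-horizon nonstationary deterministic dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ryan and Smith showed that their dual-ascent method for pure-supply infinite networks, which have nonnegative supplies and nonnegative discounted costs, converges pointwise to an optimal dual solution. We give a short, self-contained proof that uses no primal flow, spanning tree or duality theorem. It shows that the convergence is uniform and that the limit is the greatest dual feasible vector. For deterministic dynamic programs with finitely many states and actions per period and bounded nonnegative discounted costs, it needs no bound on the growth of the state sets. The same proof covers the dual iterates of their primal-dual method. The primal iterates converge in value if a step that corrects for ties is added, or if the network has no infinite path of zero-cost arcs. An example shows that some such proviso is needed for the method as stated in their 2018 manuscript.

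## 1 Introduction

A firm that plans capacity or equipment replacement usually has no final period in view, and no reason to expect its costs to stay the same. Its problem is an infinite-horizon nonstationary dynamic program (DP). Such a problem has infinitely many data, of which an algorithm can read only finitely many at each step.

Why should these finite steps lead to an optimum? The planning horizon approach answers by studying ever longer truncations (Bean and Smith, 1984). The strategy horizon approach works in the infinite problem itself, often written as a linear program. It has produced the simplex methods of Sharkey and Romeijn (2008), Ghate et al. (2010) and Ryan et al. (2018). These converge in value, but their iterates need not converge to a solution.

Ryan and Smith (2018) obtained solution convergence by passing to the dual. Their dual-ascent method repeatedly raises the price of a node with the largest slack. Their main result (their Theorem 2) is that, on a pure supply network, the prices converge pointwise to an optimal dual solution. Their proof, the only earlier one we know, has three parts. It bounds the prices by interpreting them as costs of finite out-trees. It extracts a spanning tree from the limit and builds a flow of equal value. It then applies an infinite-dimensional weak duality theorem. The argument draws on their Lemmas 4–8, their Propositions 4 and 5, and three results of Ryan et al. (2018).

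Here the whole proof is Lemma 2 and Theorem 1. Let $F$ be the Bellman operator and let $u$ be the geometric bound on the cost-to-go. The single invariant

$$0\le \pi\le F(\pi)\le u$$

gives feasibility, the existence of a largest slack, and uniform convergence. The steps therefore shrink to zero, and with them all slacks. The limit is then compared directly with any other dual feasible vector along one path. Duality becomes a corollary of convergence.

The ingredients have a history. Taking a monotone limit and showing that the slacks vanish is part of Ryan and Smith's argument. Trapping asynchronous iterates between a subsolution and a supersolution goes back at least to Bertsekas (1982). The description of a value function as the greatest subsolution of Bellman's equation is classical (Puterman, 1994). Cogill (2016) identifies single-coordinate dual ascent with variants of value iteration for finite Markov decision processes. Updating the state with the largest residual is a form of prioritized sweeping (Moore and Atkeson, 1993), whose convergence for finite models was proved by Li and Littman (2008). Kamihigashi and Yao (2015) prove monotone convergence of ordinary value iteration for deterministic DPs under a transversality-like condition. Our contribution is to combine these ideas into a short proof for infinite networks. None of the cited results is used in the proofs.

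We also treat Ryan and Smith's primal-dual method. Its dual iterates need no further argument. For the primal iterates, the value convergence in their Theorem 4 and the error bound in their Theorem 3 fail as stated (Examples 1 and 2). After adding a step that corrects for ties, we prove value convergence with a different error bound. Without that step, we prove value convergence when there is no infinite path of zero-cost arcs. All numbering and comments refer to their manuscript of June 25, 2018. We have not checked them against the 2021 journal version.

Section 2 describes the DP, and Section 3 the networks. Section 4 proves the main theorem. Section 5 treats the primal-dual method, and Section 6 concludes.

## 2 Infinite-horizon nonstationary dynamic programs

In period $t=0,1,\dots$ a system occupies a state $s$ in a finite set $S_t$. An action $a$ from a finite nonempty set $A_{s,t}$ moves it to $\tau_t(s,a)\in S_{t+1}$ at discounted cost $\delta^t c_t(s,a)$. Here $0<\delta<1$ and $0\le c_t(s,a)\le\bar c$. Let $V^*$ be the infimum of the total cost over all policies, starting from a given $s_0\in S_0$.

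The associated network has a node $(s,t)$ for each $s\in S_t$, and an arc from $(s,t)$ to $(s',t+1)$ whenever some action makes that transition. The cost of the arc is the discounted cost of the cheapest such action. Node $(s_0,0)$ has supply 1, and all other nodes have supply 0.

## 3 Pure-supply flow problems on infinite networks

Consider a directed graph with a countably infinite node set $\mathcal N$, arc set $\mathcal A$, costs $c_{ij}$ and supplies $b_i$. Write $O(i)$ and $I(i)$ for the sets of successors and predecessors of $i$. Each node has a *stage* $t(i)\in\{0,1,\dots\}$. We assume the following throughout.

(N1) Each stage is finite, each $O(i)$ is finite and nonempty, and $t(i)<t(j)$ for every arc $(i,j)$.

(N2) There are $\gamma>0$ and $\beta\in(0,1)$ such that $0\le c_{ij}\le\gamma\beta^{t(i)}$ for every arc $(i,j)$.

(N3) $b\ge0$ and $\sum_i b_i\beta^{t(i)}<\infty$.

Number the nodes $1,2,\dots$ in order of stage. Every arc then leads to a higher number, so each $I(i)$ is finite. The flow problem is

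$$Z^*:=\inf\Big\{Z(x):=\sum_{(i,j)\in\mathcal A}c_{ij}x_{ij}\ :\ x\ge0,\ \ \sum_{j\in O(i)}x_{ij}-\sum_{j\in I(i)}x_{ji}=b_i\ \text{ for all } i\Big\}.$$

Define

$$u_i:=\frac{\gamma\beta^{t(i)}}{1-\beta}.$$

This sequence is nonincreasing and tends to 0, and $\sum_i b_iu_i<\infty$. Every arc has $c_{ij}\le(1-\beta)u_i$ and $u_j\le\beta u_i$, so

$$c_{ij}+u_j\le u_i. \tag{1}$$

### 3.1 Dynamic programs and pure supply networks satisfy the assumptions

The network of Section 2 satisfies (N1)–(N3), with periods as stages and $\beta=\delta$, however fast the sets $S_t$ grow.

So does every pure supply network in the sense of Ryan and Smith, as one reads off from their assumptions (A1)–(A10). Their stages are the layers obtained by repeatedly deleting the nodes of in-degree zero, so arcs lead to later stages. Stages and successor sets are finite by (A10) and (A1). Successor sets are nonempty by their standing convention, without which the methods are undefined. Condition (N2) is (A8) together with (A9). Finally, their supplies are nonnegative and bounded, and stage $t$ has at most $g(t)$ nodes for a subexponential function $g$. Hence $\sum_i b_i\beta^{t(i)}\le\|b\|_\infty\sum_t g(t)\beta^t<\infty$.

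### 3.2 Trees and basic feasible flows

This subsection serves only the primal results. Theorem 1 does not depend on it.

By a *tree* we mean a set $T$ consisting of one outgoing arc for each node, that is, a spanning in-tree rooted at infinity. Let $P_i$ be the infinite path that follows $T$ from $i$, and let $w_i$ be its cost. Summing (1) along $P_i$ gives $w_i\le u_i$. Let $x^T$ be the flow that sends $b_i$ units along $P_i$ for every $i$.

A feasible flow is *basic* if its support contains no undirected cycle and no two-way infinite undirected path. An arc $(i,j)$ is *balanced* for a vector $\pi$ if $\pi_i-\pi_j=c_{ij}$. Put

$$\varepsilon_m:=\frac{\gamma}{1-\beta}\sum_i b_i\,\beta^{\max\{t(i),m\}}.$$

By (N3) and dominated convergence, $\varepsilon_m\to0$.

**Lemma 1.** For every tree $T$, the flow $x^T$ is basic and feasible, and $Z(x^T)=\sum_i b_iw_i$. If $0\le\pi\le u$ and every arc of $T$ with tail in a stage below $m$ is balanced for $\pi$, then

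$$Z(x^T)\le\sum_i b_i\pi_i+\varepsilon_m.$$

*Proof.* Only the paths $P_i$ with $i\le k$ can visit node $k$, so $x^T$ is finite on each arc. The path $P_k$ leaves $k$ without entering it, and every other path through $k$ does both. Thus $x^T$ is feasible. On a cycle or two-way infinite path in $T$, the lowest-numbered node would have two outgoing arcs, so $x^T$ is basic. Rearranging nonnegative terms gives $Z(x^T)=\sum_i b_iw_i$.

Let $k$ be the first node of $P_i$ with $t(k)\ge m$, possibly $i$ itself. Telescoping gives $w_i=\pi_i-\pi_k+w_k\le\pi_i+u_k$, and $t(k)\ge\max\{t(i),m\}$. Multiply by $b_i$ and sum. □

## 4 Convergence of the dual-ascent method

Let $c_0$ be the space of sequences tending to 0. The dual problem is

$$D^*:=\sup\Big\{D(\pi):=\sum_i b_i\pi_i\ :\ \pi\in c_0,\ \ \pi_i-\pi_j\le c_{ij}\ \text{ for all }(i,j)\in\mathcal A\Big\}.$$

Define the Bellman operator $F$ by

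$$F_i(\pi):=\min_{j\in O(i)}(c_{ij}+\pi_j).$$

It preserves the coordinatewise order, and $F(u)\le u$ by (1). A vector $\pi\in c_0$ is dual feasible exactly when $\pi\le F(\pi)$.

The *slack* of node $i$ is $F_i(\pi)-\pi_i$. To *update* node $i$ is to replace $\pi_i$ by $F_i(\pi)$, leaving the other coordinates unchanged. In this language, Ryan and Smith's method reads as follows.

> **Dual-Ascent Method**
>
> 1. (Initialization) Set $\pi^0=0$ and $n=1$.
> 2. (Termination) If every slack of $\pi^{n-1}$ is zero, stop.
> 3. (Ascent) Obtain $\pi^n$ from $\pi^{n-1}$ by updating any node of largest slack. Increase $n$ by one and return to Step 2.

If a method stops, we repeat its last iterate forever. Statements about limits then include the case of termination.

**Lemma 2** (Invariant). Every vector $\pi$ obtained from 0 by finitely many updates satisfies

$$0\le\pi\le F(\pi)\le u. \tag{2}$$

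In particular, $\pi$ is dual feasible, a further update lowers no coordinate, and a largest slack exists.

*Proof.* Initially $0\le F(0)\le F(u)\le u$. If $\pi$ satisfies (2) and an update turns it into $\pi'$, then $\pi\le\pi'\le F(\pi)\le u$. Hence

$$0\le\pi'\le F(\pi)\le F(\pi')\le F(u)\le u.$$

This proves (2). Since $u\in c_0$, both $\pi$ and its vector of slacks are nonnegative elements of $c_0$, and such a sequence has a largest term. □

**Theorem 1** (Convergence to dual optimality). Under (N1)–(N3), the iterates $\pi^n$ of the Dual-Ascent Method are dual feasible and nondecreasing, and they converge uniformly to an optimal dual solution $\pi^*$. Moreover, $F(\pi^*)=\pi^*$, every dual feasible $y$ satisfies $y\le\pi^*$, and $D(\pi^n)\uparrow D^*$.

The same conclusions hold if each ascent step is followed by finitely many updates of arbitrary nodes.

*Proof.* By Lemma 2, the iterates are feasible and increase pointwise to some $\pi^*\le u$. The convergence is uniform, because $0\le\pi^*-\pi^n\le u$ and only finitely many $u_i$ exceed any given positive number.

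Iteration $n+1$ raises some coordinate by at least the largest slack of $\pi^n$, and it does not pass $\pi^*$. So for every node $i$,

$$0\le F_i(\pi^n)-\pi^n_i\le\|\pi^*-\pi^n\|_\infty\longrightarrow0.$$

Since $F_i$ is a minimum of finitely many terms, $F(\pi^*)=\pi^*$. As $0\le\pi^*\le u$, the vector $\pi^*$ is dual feasible.

Let $y$ be dual feasible. Every node $i$ has a successor $j$ with $\pi^*_i-\pi^*_j=c_{ij}\ge y_i-y_j$, so that

$$y_i-\pi^*_i\le y_j-\pi^*_j. \tag{3}$$

Follow such arcs forever, starting from $i$. Along this path $y-\pi^*$ is nondecreasing, and it tends to 0 because $y,\pi^*\in c_0$. Hence $y_i\le\pi^*_i$.

Since $b\ge0$, it follows that $D(y)$ is well defined in $[-\infty,\infty)$ and is at most $D(\pi^*)$. Thus $\pi^*$ is optimal, and $D(\pi^n)\uparrow D(\pi^*)$ by monotone convergence. □

This completes the proof of the main theorem. The other properties of the method follow quickly.

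**Proposition 1** (Finite implementability). If some slack is positive, a node of largest slack can be found in finitely many operations.

*Proof.* Scan the nodes in order, keeping the largest slack $\rho$ seen so far. Stop at the first $i$ with $u_i<\rho$. This happens because $\rho$ eventually becomes positive and $u_i\to0$. By (2), every later node has slack at most $u_i$. □

As in Ryan and Smith's paper, no finite test is claimed for the case in which all slacks vanish.

**Corollary 1** (Strong duality). We have $Z^*=D^*$, and $Z^*=Z(x^T)$ for some tree $T$.

*Proof.* Let $x$ be a feasible flow. Since $\pi^n$ has finite support and all degrees are finite, rearranging a finite sum gives

$$D(\pi^n)=\sum_{(i,j)\in\mathcal A}(\pi^n_i-\pi^n_j)x_{ij}\le Z(x).$$

Hence $D^*\le Z^*$. Since $F(\pi^*)=\pi^*$, there is a tree $T$ all of whose arcs are balanced for $\pi^*$. Lemma 1 gives $Z(x^T)\le D^*+\varepsilon_m$ for every $m$. □

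## 5 Convergence of the primal-dual method

The primal-dual method also maintains a tree $T$ and a set $B$ of nodes whose slacks are kept at zero. An update of node $i$ now also replaces its tree arc by an arc attaining the minimum in $F_i(\pi)$. The method below is Ryan and Smith's, except that Step 5 is new.

> **Primal-Dual Method**
>
> 1. (Initialization) Set $\pi=0$ and $B=\{i:F_i(0)=0\}$. Let $T$ contain a cheapest outgoing arc of each node.
> 2. (Termination) If every slack is zero, stop.
> 3. (Balancing) Update a node of largest slack and add it to $B$.
> 4. (Rebalancing) While some node of $B$ has positive slack, update the highest-numbered such node.
> 5. (Tie correction) For each node of $B$ whose tree arc is not balanced, replace that arc by a balanced outgoing arc.
> 6. (Repetition) Return to Step 2.

Write $\pi^n$, $B^n$ and $T^n$ for the values after $n$ iterations, and put $x^n:=x^{T^n}$. Step 5 changes neither $\pi$ nor $B$.

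**Lemma 3.** Each iteration that passes Step 2 takes finitely many operations. For every $n$, the tree arcs of the nodes in $B^n$ are balanced for $\pi^n$.

*Proof.* Initially the nodes of $B$ have zero slack and balanced tree arcs. Suppose this holds at the start of an iteration. Let $k$ be the node chosen in Step 3, found as in Proposition 1.

An update sets the slack of its own node to zero and does not affect the slack of any higher-numbered node. The nodes updated in Steps 3 and 4 therefore form a strictly decreasing sequence starting at $k$. So Step 4 ends, with zero slack throughout $B$.

Every node of $B$ now has a balanced outgoing arc, and Step 5 can be carried out. Steps 4 and 5 need only inspect the nodes below $k$. □

The argument for Step 4 does not involve $T$. Hence Theorem 1 applies to the dual iterates, with or without Step 5. The tree is stored as finitely many changes to $T^0$, and each coordinate of $x^n$ is a finite sum.

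**Theorem 2** (Error bound and value convergence). Assume (N1)–(N3) and run the Primal-Dual Method including Step 5. Each $x^n$ is a basic feasible flow. If $B^n$ contains all nodes in stages below $m$, then

$$D(\pi^n)\le D^*=Z^*\le Z(x^n)\le D(\pi^n)+\varepsilon_m. \tag{4}$$

For each $m$, this condition holds for all large $n$. In particular, $Z(x^n)\to Z^*$ and $D(\pi^n)\to D^*$.

*Proof.* Lemmas 1–3 and Corollary 1 give the first assertion and (4). Since $B$ only grows and stages are finite, it remains to show that every node eventually lies in $B$. A node $i$ that never does is never updated, so

$$0\le F_i(0)\le F_i(\pi^*)=\pi^*_i=0.$$

But then $i\in B^0$, a contradiction. □

Step 5 is unnecessary for value convergence when, for instance, all costs are positive. The following is proved in the appendix.

**Proposition 2.** Assume (N1)–(N3), and suppose that no infinite directed path consists of zero-cost arcs. Then $Z(x^n)\to Z^*$ also when Step 5 is omitted.

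In general the step cannot be dropped, because a node can keep zero slack while its tree arc loses its balance.

**Example 1.** Let a root $o$ with unit supply feed three disjoint directed rays $(p_t)$, $(q_t)$ and $(r_t)$, indexed by stage $t\ge1$. All other supplies are zero. Arc $(p_1,p_2)$ costs 1, each arc $(r_t,r_{t+1})$ costs $2^{-t}$, and all other arcs cost 0. This is a pure supply network, and $T^0$ may contain $(o,p_1)$.

The prices on the ray $(q_t)$ stay zero, so $o$ always has zero slack and is never updated. The ray $(r_t)$ keeps the method from stopping. Without Step 5, the arc $(o,p_1)$ stays in the tree forever. Thus $Z(x^n)=1$ for all $n$, although $Z^*=0$. ◁

**Example 2.** Ryan and Smith's Theorem 3 bounds $Z(x^n)-D(\pi^n)$ by the sum of $c_{ij}x^n_{ij}$ over the unbalanced tree arcs. Take the single ray $1,2,3,\dots$ with $b_1=1$, $c_{12}=1$, $c_{23}=2$, and all other data zero. The first iteration sets $\pi_2=2$ and changes no other price. The gap is 3, while the only unbalanced arc, $(1,2)$, contributes 1. So that bound fails with or without Step 5. ◁

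**Remark 1.** With Step 5, the gap has an exact expression. Let $k(i)$ be the first node outside $B^n$ on the path $P_i$ of $T^n$. Its price is zero, so telescoping gives $w_i=\pi^n_i+w_{k(i)}$. If there is no such node, telescoping gives $w_i=\pi^n_i$, and we read $w_{k(i)}$ as 0. Hence

$$Z(x^n)-D(\pi^n)=\sum_i b_iw_{k(i)}.$$

All arcs from $k(i)$ onward count, including the balanced ones. ◁

We now return to the DP of Section 2. Every policy traces a path whose unit flow is feasible and costs no more than the policy. Conversely, every tree $T$ defines a policy of cost $Z(x^T)$. Corollary 1 therefore gives $V^*=Z^*$. For both methods, $\pi^n_{(s_0,0)}\uparrow V^*$. Under the conditions of (4), the policy defined by $T^n$ costs at most $V^*+\bar c\,\delta^m/(1-\delta)$.

## 6 Conclusion

On networks satisfying (N1)–(N3), dual ascent converges because updates preserve the invariant (2) and because the bound $u$ vanishes at infinity. The limit is the greatest dual feasible vector, so it is optimal for all supplies satisfying (N3) at once.

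The signs of the supplies enter the proof of Theorem 1 only in its last paragraph. If some nodes have demands, the prices still converge to the greatest feasible vector, but that vector need not maximize $D$. An extension to such networks would need a method that takes the supplies into account.

## A Proof of Proposition 2

We first show that $\pi^n_i<\pi^*_i$ for all $i$ and $n$. Suppose equality holds, and follow arcs balanced for $\pi^*$ from $i$. By (3) with $y=\pi^n$, the difference $\pi^n-\pi^*$ is nondecreasing along this path. It starts at 0 and is never positive, so it vanishes on the whole path. Since $\pi^n$ has finite support, $\pi^*$ vanishes on a tail of the path. The arcs of that tail have zero cost, contrary to the hypothesis. As $\pi^n\to\pi^*$, every node is therefore updated infinitely often.

Now let $(i,j)$ be an arc that is not balanced for $\pi^*$, so that $c_{ij}+\pi^*_j>\pi^*_i$. From some iteration on, the current vector $\pi$ satisfies

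$$c_{ij}+\pi_j>\pi^*_i=F_i(\pi^*)\ge F_i(\pi),$$

so no later update selects $(i,j)$. Since $O(i)$ is finite and $i$ is updated infinitely often, the tree arc of $i$ is balanced for $\pi^*$ for all large $n$.

Fix $m$. The stages below $m$ contain finitely many nodes, so Lemma 1 applies to $T^n$ and $\pi^*$ for all large $n$. With Corollary 1, it gives $Z^*\le Z(x^n)\le Z^*+\varepsilon_m$. Since $\varepsilon_m\to0$, the result follows. □
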